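# CENTERING BREAKS TIES: THE LEARNING TIME OF REGRET-BASED FEEDBACK ON ARBITRARY TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how *centering* a regret-based advantage affects the learning time of tabular softmax policy gradient on deterministic trees of depth $H$. Centering adds an action-independent shift to the optimal advantage $A^\star$, so it does not change the expected update. We show that it nevertheless decides the dependence on the horizon. The expected update and the uncentered sampled update can both require $\Omega(2^H)$ steps on a binary tree. With the best bounded constant shift and step size, the worst-case learning time over all binary trees is

$$\exp\Big((1+o(1))\sqrt{\zeta(2)H}\Big),\qquad \zeta(2)=\textstyle\sum_{k\ge1}k^{-2}.$$

We prove matching upper and lower bounds, including the constant. Finally, a shift that switches off once the policy is confident gives a learning time polynomial in the depth, the number of actions, and the inverse minimum nonzero gap, on every tree. Both speedups are caused entirely by zero-mean sampling noise.

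## 1 INTRODUCTION

Regret-based feedback scores an action by the amount of achievable return that it gives up. RegPO (Anonymous, 2027) uses this signal to post-train language-model agents. Its analysis shows that, on two families of trees, exact feedback reduces the learning time of the expected update from exponential to polynomial in the depth. Every tree in those families has a unique optimal trajectory. RegPO also *centers* the signal by adding a nonnegative offset at each prefix. This offset cancels from the expected update and has no role in the learning-time analysis.

In this paper, we ask: *how long does exact regret-based feedback take to learn an arbitrary tree, and does the answer depend on the centering?*

The obstacle is that many actions can be equally good. Regret-based feedback has no preference among them, so episodes spread over exponentially many prefixes, and few later prefixes are visited twice. A shift adds zero-mean noise to the logits of tied actions. The noise makes the policy favor one of them for long stretches, which keeps episodes together and lets later prefixes be learned.

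We quantify this effect in three results:

- The expected update, and any centering that vanishes at ties, can take exponential time (Proposition 1).
- A constant shift gives a stretched-exponential worst case, whose leading exponent we find exactly (Theorem 1).
- A shift that turns off at confident prefixes gives polynomial time (Theorem 2).

Baselines are known to affect whether stochastic policy gradient converges (Chung et al., 2021; Mei et al., 2022). To our knowledge, ours is the first sharp horizon dependence produced by a baseline, and the first proof that a baseline alone removes the number of states from the learning time of plain on-policy softmax updates. Section C reviews related work.

## 2 PRELIMINARIES

**Problem setup.** A *tree* is a deterministic history-based MDP of depth $H$, with at most $K$ actions at each prefix $\xi$ and terminal returns in $[0,1]$. Early termination is padded with a single no-op action. A tree is *binary* if $K=2$. Let $V^\star(\xi)$ and $Q^\star(\xi,a)$ be the best returns below $\xi$ and below $\xi a$. The *immediate regret* of $a$ is

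$$\Delta(\xi,a):=V^\star(\xi)-Q^\star(\xi,a)=-A^\star(\xi,a).$$

Along any trajectory from the root $\xi_0$, the immediate regrets sum to $V^\star(\xi_0)$ minus the return.

**Policy update and centering.** Each prefix has its own logits $\theta(\xi)$, initialized at zero, and $\pi(\cdot\mid\xi)=\operatorname{softmax}\theta(\xi)$. An episode samples one trajectory from the current policy. Every pair $(\xi,a)$ on it receives the update

$$\theta(\xi)\leftarrow\theta(\xi)+\eta\,\big(A^\star(\xi,a)+b(\xi)\big)\big(e_a-\pi(\cdot\mid\xi)\big),\tag{1}$$

where $e_a$ is a coordinate vector, $\eta\in(0,1/2]$, and $b(\xi)\in[0,1]$. The *shift* $b(\xi)$ may depend on $\xi$ and $\theta(\xi)$, but not on the sampled action. The conditional mean of (1) therefore does not depend on it.

RegPO has two centering rules. *Sampled-range* centering adds half the spread of the action values. *Available-range* centering adds half the width of a return envelope. We idealize the first as $b(\xi)=\frac12\max_a\Delta(\xi,a)$ and the second, with envelope $[0,1]$, as $b\equiv\frac12$.

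**Learning time.** Let $\pi^{(k)}$ be the policy used in episode $k$. The average task loss is

$$\overline{\mathcal L}_n:=\frac1n\sum_{k=1}^n\mathbb E\big[V^\star(\xi_0)-V^{\pi^{(k)}}(\xi_0)\big].$$

The learning time $T(\epsilon)$ is the least $n$ such that $\overline{\mathcal L}_{n'}\le\epsilon$ for all $n'\ge n$.

## 3 LEARNING TIME UNDER REGRET-BASED FEEDBACK

### 3.1 From Ties to Exponential Time

**Definition 1 (Tie tree and Tally tree).** *The* Tie tree *is the complete $K$-ary tree of depth $H$ whose return is one if the last action has a designated label, and zero otherwise. The* Tally tree *is the complete binary tree of depth $H$, with actions $+$ and $-$, whose return is the fraction of actions equal to $+$.*

The Tie tree models a task with many interchangeable ways to arrive at one decisive step. The Tally tree models a task made of many small decisions.

**Proposition 1.** *On the Tie tree, $\overline{\mathcal L}_n\ge1-1/K-nK^{1-H}$ for each of the following:*

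1. *the expected update with feedback $\lambda A^\pi+(1-\lambda)A^\star+b$, for any $\lambda\in[0,1]$ and any shift, where $A^\pi$ is the current-policy advantage;*
2. *the sampled update (1), with any shift that vanishes wherever all actions are optimal.*

The second case covers both no centering and sampled-range centering. The proof is in Section D.2.

### 3.2 A Constant Shift

**Theorem 1.** *Fix $\alpha\in(0,1)$ and let $H\to\infty$.*

1. *With $b\equiv1/2$ and $\eta=1/H$, we have $\overline{\mathcal L}_n=o(1)$, uniformly over all binary trees and all*
$$n\ge\exp\sqrt{(1+\alpha)\zeta(2)H}.$$
2. *For every constant shift $b\in[0,1]$ and step size $\eta\in(0,1/2]$, both possibly depending on $H$, either the binary Tie tree or the Tally tree has $\overline{\mathcal L}_n\ge\frac12-o(1)$ for all*
$$n\le\exp\sqrt{(1-\alpha)\zeta(2)H}.$$
*The error term is uniform in $b$, $\eta$, and $n$.*

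*Consequently, for every fixed $\epsilon\in(0,1/2)$,*

$$\inf_{\eta,\,b}\ \sup_{\text{binary trees}}\ \log T(\epsilon)=(1+o(1))\sqrt{\zeta(2)H}.$$

No gap assumption is needed. For the parameters in part 1, the hard instance in part 2 is the Tie tree. Its loss therefore has a sharp transition at $\log n\sim\sqrt{\zeta(2)H}$. The proof is in Sections E and F.

**Where the exponent comes from.** Suppose that $N$ episodes reach a tied prefix, and let $U$ be the fraction taking the first action. The logit difference is a martingale that slows down exponentially as it leaves zero. As a result, $U$ is usually close to zero or one. Away from the endpoints, its law is approximately

$$\frac{1}{4\log N}\cdot\frac{du}{u(1-u)}.$$

For a typical episode, the logarithm of the number of episodes sharing its prefix drops on average by the binary entropy of $U$. This entropy has mean about $\zeta(2)/(2\log N)$. Thus $(\log N)^2$ falls by $\zeta(2)$ per level, and the episode is alone after $(\log n)^2/\zeta(2)$ levels. Proposition 2 makes the entropy calculation precise and shows that, to leading order, a nonzero gap can only slow the descent.

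### 3.3 A Shift That Switches Off

Under a constant shift, the noise that breaks a tie also keeps reopening it. Removing the noise once the tie is broken avoids this cost.

**Theorem 2.** *Consider any tree whose nonzero immediate regrets are at least $\Delta_0\in(0,1]$. For $K\ge2$ and $\epsilon\in(0,1)$, put $\kappa=\epsilon/(6H)$ and $\Lambda=\log(K/(\kappa\Delta_0))$. Run (1) with*

$$b(\xi)=\mathbf 1\Big\{\max_a\pi(a\mid\xi)<1-\kappa\Big\},\qquad\eta=\frac{\Delta_0^2}{C\Lambda},$$

*where $C$ is a sufficiently large absolute constant. Then*

$$T(\epsilon)=O\!\left(\frac{K^4H^4\Lambda^3}{\Delta_0^4\,\epsilon^4}\right).$$

For success-or-failure returns we may take $\Delta_0=1$. On the Tie tree, an unbiased estimate of the expected update thus learns in polynomial time, while the expected update itself needs $\Omega(K^{H-1})$ steps. The proof is in Section G.

## REPRODUCIBILITY STATEMENT

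All results are theoretical, and we report no experiments. The appendices contain complete proofs.

## A DEFERRED LIMITATIONS

Both theorems assume exact $A^\star$, deterministic transitions, uniformly initialized tabular logits, and one trajectory per update. They do not cover sampled-search errors, clipping, parameter sharing, or an added $A^\pi$ term, so they are not guarantees for the full RegPO algorithm. Theorem 1 is limited to binary trees and the stated parameter ranges. We do not claim that the exponents in Theorem 2 are optimal. The lower bounds concern the update rule, since an unrestricted algorithm could find an optimal trajectory with $KH$ queries to $A^\star$.

## B DEFERRED CONCLUSION

Exact credit assignment does not ensure fast learning, because the policy must also return to the prefixes where it received credit. Centering controls how often it does so. Three shifts with the same expected update give exponential, stretched-exponential, and polynomial learning times on the same tree.

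## C EXTENDED RELATED WORK

**Updates with optimal advantages.** Weighting the policy gradient by expert action values appears in Sun et al. (2017). Anonymous (2027) proves polynomial softmax learning times for Hard-Safe trees and for complete trees with one good leaf. Its general bound uses projected updates of action probabilities and involves the diameter of the policy set, which is exponential in $H$ on complete trees. Proposition 1 shows that its softmax bounds cannot extend to all trees. Theorem 2 supplies such an extension for the sampled update.

**Dependence on the number of states.** Exact softmax policy gradient can be exponentially slow (Li et al., 2021). Exact natural policy gradient has state-independent rates because it cancels visitation weights and updates every state (Agarwal et al., 2021). Asadulaev et al. (2026) remove these weights by training on a stored successful path. Update (1) has no preconditioner or replay, and it changes only the prefixes just visited.

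**Baselines and commitment.** Chung et al. (2021) identify the committal behavior caused by positively shifted rewards, and show that a minimum-variance baseline can be worse than a noisier one. Mei et al. (2021; 2022) develop this view. The bound (11) below is a version of their observation that softmax gradient steps commit at rate at most $1/t$. Sinha et al. (2026) study collapse caused by the expected gradient. Those works treat commitment mainly as a risk. We quantify its benefit for later states.

**Proof ideas.** Section G adapts three ingredients from Lattimore (2026a; 2026b): a barrier between optimal and suboptimal logits, a lower bound on logits, and the sum of optimal logits as a potential. Those analyses bound bandit regret, for which a choice among tied actions is irrelevant. We add a log-partition term that forces the choice.

Decoupling a reinforced process on a tree into independent local sequences is classical (Pemantle, 1988), as is following a tagged fragment (Bertoin, 2006). The measure $du/(u(1-u))$ defines the critical beta-splitting tree of Aldous (1996), in which a typical leaf has depth about $(\log n)^2/(2\zeta(2))$ (Aldous & Pittel, 2025). The constant $\zeta(2)$ arises here from the same integral. Our contribution is to derive this splitting law, at half the rate, from policy-gradient dynamics, and to control it uniformly over action gaps.

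## D THEORETICAL DETAILS AND PROOFS

### D.1 Decoupling the Prefixes

Under (1), the logits at $\xi$ change only when $\xi$ is visited, by a rule that involves no other logits. We may therefore generate in advance an independent infinite *action sequence* at each prefix, by iterating (1) there. The $k$-th episode to visit $\xi$ uses its $k$-th entry.

Choose one of the first $n$ episodes uniformly. Let $\xi_h,a_h$ be its prefix and action at depth $h$. Let $N_h$ be the number of the first $n$ episodes that reach $\xi_h$.

**Lemma 1 (Tagged episode).** *The process $(\xi_h,N_h)$ is a Markov chain. From $(\xi,N)$, it draws $N$ entries of a fresh action sequence for $\xi$, with counts $(n_a)_a$, and moves to $(\xi a,n_a)$ with probability $n_a/N$. Moreover,*

$$\overline{\mathcal L}_n=\mathbb E\sum_{h<H}\Delta(\xi_h,a_h).$$

*Proof.* Let $N(\xi)$ count the visits to $\xi$. Given all sequences, the tagged episode passes through $\xi$ with probability $N(\xi)/n$. It therefore moves from $\xi$ to $\xi a$ with probability $N(\xi a)/N(\xi)$. The counts along the path to $\xi$ depend only on the sequences of its strict ancestors, which are independent of the sequence at $\xi$. The last identity follows by summing immediate regrets. □

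### D.2 Proof of Proposition 1

For the expected update, suppose that all prefixes of depth $H-1$ have the same logits and all earlier policies are uniform. Then $A^\pi$ and $A^\star$ vanish at the earlier prefixes, and all last prefixes receive the same update. The supposition thus persists by induction. Each last prefix is reached with probability $K^{1-H}$, so each of its logits moves by at most $\eta K^{1-H}$ per update. A softmax probability is $1$-Lipschitz in the maximum norm of the logits, which gives the bound.

For the sampled update, the earlier policies never change. Each of the first $n$ episodes reaches a previously unvisited last prefix with probability at least $1-nK^{1-H}$. It then fails with probability $1-1/K$. □

## E LEARNING DYNAMICS AT A BINARY PREFIX

Fix a constant shift and a prefix with actions $+$ and $-$, whose immediate regrets are $0$ and $\Delta\ge0$. Index time by visits. Put

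$$z=\theta_+-\theta_-,\qquad p=\frac1{1+e^{-z}},\qquad q=1-p,\qquad s=2\eta b,\qquad g=2\eta\Delta.$$

We write $\delta$ for a one-step increment and $\mathbb E_t$ for expectation given the past. Then $z_0=0$ and

$$\delta z=\begin{cases}sq&\text{with probability }p,\\-(s-g)p&\text{with probability }q.\end{cases}$$

In particular,

$$\mathbb E_t\delta z=gpq,\qquad\mathbb E_t(\delta z)^2=pq\big(s^2q+(s-g)^2p\big).\tag{2}$$

For $s>0$, let $\mu=2g/s^2$. Formulas at $\mu=0$ are read by continuity. Let $n_\pm(t)$ count the actions in the first $t$ visits. Throughout this section, $L$ is larger than an absolute constant, and $\widetilde O$ hides absolute constants and fixed powers of $\log L$.

### E.1 A Race between the Two Actions

Let $\gamma$ denote Euler's constant. For positive integers $i,j$, define

$$\ell_+=\log\frac{s^2i}2-\gamma,\qquad\ell_-=\log\frac{s^2j}2-\gamma,\qquad S(z)=\frac{1-e^{-\mu(z+\ell_-)}}{1-e^{-\mu(\ell_++\ell_-)}}.$$

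**Lemma 2 (Race probability).** *There is an absolute constant $s_0\in(0,1)$ such that, if $0<s\le s_0$, $\mu\le36(\log L)/L$, and $|\ell_\pm-L|\le4\log L$, then*

$$\mathbb P(\text{the }i\text{-th }+\text{ precedes the }j\text{-th }-)=S(0)+\widetilde O\Big(\frac sL+\frac1{L^2}\Big).$$

The race ends with $z$ near $\ell_+$ or $-\ell_-$, so $S(0)$ is the gambler's-ruin prediction. To obtain an error below $1/L$, we show that the exit errors have nearly zero mean.

*Proof.* Here $g\le s/2$ and $|\delta z|\le s$. By (2) and Taylor's formula,

$$\mathbb E_t\delta f(z)=\tfrac12s^2pq\Big[f''+\mu f'+O\Big(\mu s|f''|+s\sup_{|z'-z|\le s}|f'''(z')|\Big)\Big].\tag{3}$$

Let $\tau\le i+j$ be the first time that $n_+=i$, $n_-=j$, or $|z|>L+10\log L$. All sums below run over $t<\tau$.

**Step 1: basic estimates.** Before $\tau$, the drift of $(z+2L)^2$ is at least $s^2pq/4$. Hence

$$\mathbb E\sum s^2p_tq_t=O(L^2).\tag{4}$$

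Since $qe^z=p$, the drift of $e^z$ is $O(s^2p)$. Also $\mathbb E\sum p_t=\mathbb En_+(\tau)\le i$, so $\mathbb Ee^{z_\tau}=O(e^LL^4)$. The same holds for $e^{-z_\tau}$. Therefore

$$\mathbb P(|z_\tau|>L+10\log L)=O(L^{-6}).\tag{5}$$

On $|z|\le L+10\log L+1$, we have $S'=O(\mu+1/L)=\widetilde O(1/L)$ and $|S|=O(1)$. Also $S''=-\mu S'$. For $M_t=S(z_t)$, Equations (3) and (4) give

$$\mathbb E\sum|\mathbb E_t\delta M|=\widetilde O(s/L).\tag{6}$$

**Step 2: a countdown variable.** Put

$$\rho=e^LL^{-20},\qquad r_t=\rho+\tfrac12s^2\big(i-n_+(t)\big),\qquad x_t=e^{z_t}/r_t.$$

Then $\rho/r_0\le L^{-16}$, $qx=p/r$, and

$$\mathbb E\sum\frac{s^2p_t}{2r_t}=\mathbb E\sum\frac{r_t-r_{t+1}}{r_t}\le\log\frac{r_0}\rho=O(\log L).\tag{7}$$

Suppose that a function $F(z,r)$ satisfies, within one step of the current point,

$$\partial_z^kF=O(Ax)\quad(k=1,2,3),\qquad F_{zr}=O(A/r),\qquad F_{rr}=O(A/r^2).$$

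Its drift is the drift with $r$ frozen, given by (3), plus $p[F(z+sq,r-s^2/2)-F(z+sq,r)]$. Expanding this last term yields

$$\mathbb E_t\delta F=\frac{s^2p}{2r}\Big[\frac{pF_{zz}}x-rF_r+O\big((s+\mu)A\big)\Big].\tag{8}$$

**Step 3: the exit location.** Apply (8) to $W=r^{-1/4}/(1+x)$, with $A=W$. Differentiation gives

$$\frac{W_{zz}}x=\frac{x-1}{(1+x)^2}\,W,\qquad\frac{W_{zz}}x-rW_r=\Big(\frac14-\frac{1+x^2}{(1+x)^2}\Big)W\le-\frac W4.$$

When $s_0$ is small and $L$ is large, the term $-W/4$ absorbs the error in (8). The factor $p=1-q$ contributes at most $qW$ inside the bracket. Thus $\mathbb E_t\delta W\le s^2pq\,\rho^{-5/4}$, and (4) gives

$$\rho^{1/4}\,\mathbb EW_\tau\le L^{-4}+O(L^2/\rho).$$

If $n_+(\tau)=i$, then $r_\tau=\rho$. Markov's inequality now gives $\mathbb P(n_+(\tau)=i,\ x_\tau<L)=O(L^{-3})$.

The same argument applies to $-z$, with $j,n_-,q$ in place of $i,n_+,p$, because (8) uses only the magnitude of the drift. Define

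$$\mathcal G_+=\{n_+(\tau)=i,\ \ L-19\log L\le z_\tau\le L+10\log L\},$$

and define $\mathcal G_-$ symmetrically. Together with (5), we have shown that $\mathbb P(\mathcal G_+\cup\mathcal G_-)=1-O(L^{-3})$.

**Step 4: the mean exit error.** Consider

$$D=z-\ell_++\int_x^\infty\frac{e^{-y}}y\,dy=\log r-\gamma-\ell_++\int_0^x\frac{1-e^{-y}}y\,dy,$$

where the second form is the standard identity for the exponential integral. It gives $D_0=O(L^{-16})$ and $|D_t|=O(\log L)$ for $t\le\tau$.

We have $D_z=1-e^{-x}$, $D_{zz}=xe^{-x}$, and $rD_r=e^{-x}$. Equation (8) applies with $A=1$ and gives

$$\mathbb E_t\delta D=\frac{s^2p}{2r}\big[-qe^{-x}+O(s+\mu)\big].$$

By (4) and (7), $\mathbb E\sum|\mathbb E_t\delta D|=\widetilde O(s+1/L)$. Furthermore, $|\delta D|=O(x|\delta z|+|\delta r|/r)$, so

$$\mathbb E_t|\delta D\,\delta M|=\widetilde O(1/L)\cdot s^2p/r.$$

Sum the identity $\delta(DM)=M\,\delta D+D\,\delta M+\delta D\,\delta M$, using (6) and (7). This gives $\mathbb E[D_\tau M_\tau]=\widetilde O(s+1/L)$.

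On $\mathcal G_+$, we have $M_\tau=1+\widetilde O(1/L)$ and $D_\tau=z_\tau-\ell_++O(e^{-L})$. On $\mathcal G_-$, we have $M_\tau=\widetilde O(1/L)$. This proves the first estimate below. The mirrored argument, with $1-M$ in place of $M$, proves the second:

$$\mathbb E[z_\tau-\ell_+;\mathcal G_+]=\widetilde O(s+1/L),\qquad\mathbb E[z_\tau+\ell_-;\mathcal G_-]=\widetilde O(s+1/L).\tag{9}$$

**Step 5: conclusion.** Expand $S$ at $\ell_+$ and at $-\ell_-$, using $S''=\widetilde O(L^{-2})$:

$$\mathbb EM_\tau=\mathbb P(\mathcal G_+)+S'(\ell_+)\,\mathbb E[z_\tau-\ell_+;\mathcal G_+]+S'(-\ell_-)\,\mathbb E[z_\tau+\ell_-;\mathcal G_-]+\widetilde O(L^{-2}).$$

By (6), the left side is $S(0)+\widetilde O(s/L)$. The race probability differs from $\mathbb P(\mathcal G_+)$ by $O(L^{-3})$. Equation (9) completes the proof. □

### E.2 The Entropy of a Split

Let $U=n_+(N)/N$, and let $\operatorname{Ent}(u)=-u\log u-(1-u)\log(1-u)$.

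**Proposition 2 (Split entropy).** *Suppose that $0<s\le s_0$, that $L=\log(s^2N)$ is sufficiently large, and that $\mu\le36(\log L)/L$. Then*

$$\mathbb E\operatorname{Ent}(U)=\frac{\zeta(2)}{2L}\cdot\frac{\mu L}{\sinh(\mu L)}+\widetilde O\Big(\frac sL+\frac1{L^2}\Big).$$

The leading term is largest at an exact tie, where $\mu=0$.

*Proof.* For $u\in[L^{-3},1-L^{-3}]$, put $i=\lceil uN\rceil$ and $j=N-i+1$. Then $\{U\ge u\}$ is the event in Lemma 2. With $c=\gamma+\log2$, up to errors $O(L^3e^{-L})$,

$$\ell_+=L+\log u-c,\qquad\ell_-=L+\log(1-u)-c.$$

Write

$$S(0)=\Phi(\ell_+,\ell_-)=e^{\varphi(\ell_-)-\varphi(\ell_++\ell_-)},\qquad\varphi(w)=\log\frac{1-e^{-\mu w}}\mu.$$

Since $0\le\varphi'\le1/w$ and $|\varphi''|\le1/w^2$, the second derivatives of $\Phi$ near $(L,L)$ are $O(L^{-2})$. Consequently,

$$\mathbb P(U\ge u)=c_0-\beta_+\log u+\beta_-\log(1-u)+\widetilde O(s/L+1/L^2),$$

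where $c_0=O(1)$ does not depend on $u$, $\beta_+=-\partial_1\Phi(L,L)$, and $\beta_-=\partial_2\Phi(L,L)$. Both coefficients are $O(1/L)$, and

$$\beta_++\beta_-=\Phi(L,L)\varphi'(L)=\frac1{1+e^{-\mu L}}\cdot\frac\mu{e^{\mu L}-1}=\frac\mu{2\sinh(\mu L)}.$$

Now use $\mathbb E\operatorname{Ent}(U)=\int_0^1\operatorname{Ent}'(u)\,\mathbb P(U\ge u)\,du$. The two end intervals contribute $\widetilde O(L^{-3})$, and the constant $c_0$ integrates to zero. After integration by parts, each of $\beta_\pm$ is multiplied by $\int_0^1\operatorname{Ent}(u)\,du/u=\zeta(2)$. □

### E.3 The Remaining Regimes

**Lemma 3 (Large gaps).** *Suppose that $0<s\le1$, $g\le2s$, $L=\log(s^2N)$ is sufficiently large, and $\mu\ge36(\log L)/L$. Then $\mathbb E(1-U)=O(L^{-3})$ and $\mathbb E\operatorname{Ent}(U)=\widetilde O(L^{-3})$.*

*Proof.* Put $\nu=9(\log L)/L\le\min\{1,\mu/4\}$. Equation (2) and the bound $e^y\le1+y+y^2$ for $|y|\le1$ give

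$$\mathbb E_t\delta e^{-\nu z}\le-\nu^2s^2pq\,e^{-\nu z}.$$

Thus $\mathbb Ee^{-\nu z_t}\le1$ and $\sum_t\mathbb E[p_tq_te^{-\nu z_t}]\le(\nu s)^{-2}$. Splitting at $z=\pm L/3$ shows that

$$q\le e^{-L/3}+L^{-3}e^{-\nu z}+4e^{2L/3}pq\,e^{-\nu z}.$$

Averaging over $t<N$ gives $\mathbb E(1-U)\le L^{-3}+(1+4\nu^{-2})e^{-L/3}$. The entropy bound follows by concavity. □

**Lemma 4 (Weak noise).** *If $g=0$ and $N\ge2$, then*

$$\mathbb E\operatorname{Ent}(U)\ge\tfrac14e^{-s\sqrt N/2}.\tag{10}$$

*Proof.* For $t\le N$, we have $\mathbb Ez_t^2\le s^2N/4$. By Jensen's inequality, the action at time $t$ differs from any given earlier entry with probability at least $\mathbb E\min\{p_t,q_t\}\ge\frac12e^{-s\sqrt N/2}$. Sum over pairs of entries and use $\operatorname{Ent}(u)\ge2u(1-u)$. □

**Lemma 5 (Noise hides a small gap).** *Suppose that $e^{-\sqrt{\log H}}\le s\le1$, $g\le1/H$, and $1\le N\le e^{2\sqrt H}$. Then $\mathbb EU\le\frac12+o(1)$, uniformly as $H\to\infty$.*

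*Proof.* If $N\le H^{1/3}$, couple the chain with the chain having $g=0$. The map $z\mapsto z-sp(z)$ is $1$-Lipschitz, so the logits differ by at most $tg$ while the actions agree. The sequences therefore disagree with probability at most $N^2g=o(1)$. Symmetry of the tied chain gives the claim.

Now let $N>H^{1/3}$. For large $H$, we have $g\le s/2$. Each of $e^z$ and $e^{-z}$ increases by at most $2$ per step, so

$$|z_t|\le B:=\log(1+2N)\qquad(t\le N).\tag{11}$$

The drift of $(z+B)^2$ is at least $s^2pq/4$, so $\sum_{t<N}\mathbb Ep_tq_t\le16B^2/s^2$. This has two consequences. First, by (2),

$$\mathbb Ez_t/B\le16B/(Hs^2)=o(1).$$

Second, for each fixed $\beta\in(0,1)$,

$$\sum_{t<N}\mathbb P\big(|z_t|\le(1-\beta)B\big)\le64\,e^{(1-\beta)B}B^2/s^2=o(N),$$

because $pq\ge e^{-|z|}/4$ and $s^{-2}=N^{o(1)}$. At all other times, $|(2p_t-1)-z_t/B|\le\beta+o(1)$. Averaging gives $2\mathbb EU-1\le\beta+o(1)$, and $\beta$ is arbitrary. □

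## F PROOF OF THEOREM 1

Write $\zeta=\zeta(2)$ and $\beta=\alpha/3$. For the chain of Lemma 1, define

$$X_h=\log N_h,\qquad Y_h=X_h-X_{h+1}\ge0,\qquad d_h=\mathbb E[Y_h\mid\xi_h,N_h].$$

At a two-action prefix, $d_h=\mathbb E\operatorname{Ent}(U)$ with $N=N_h$. At a one-action prefix, $d_h=0$. A child is chosen with probability equal to its share of the visits, so

$$\mathbb P(Y_h>y\mid\xi_h,N_h)\le2e^{-y}.\tag{12}$$

### F.1 Concentration along the Tagged Episode

**Lemma 6.** *If $X_0\le3\sqrt H$, then with probability $1-o(1)$, uniformly over binary trees and parameters,*

$$\Big|X_h^2-X_0^2+2\sum_{k<h}X_kd_k\Big|\le H^{4/5}\qquad\text{for all }h\le H.$$

*Proof.* The expression inside the absolute value equals

$$\sum_{k<h}Y_k^2-2\sum_{k<h}X_k(Y_k-d_k).$$

Split each $Y_k$ according to whether it exceeds $3\log H$. Using $\sum_kY_k\le X_0$ and (12), we obtain $\mathbb E\sum_kY_k^2=O(\sqrt H\log H)$. The second sum is a martingale with second moment $O(H^{3/2}\log H)$. Apply the inequalities of Markov and Doob. □

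### F.2 The Upper Bound

Here $s=1/H$, $g=2\Delta/H\le2s$, and $\mu=4H\Delta$. At depth $h$, we have $L=X_h-2\log H$. For large $H$, Proposition 2 and Lemma 3 show that, whatever the gap,

$$2X_hd_h\le(1+\beta)\zeta\qquad\text{whenever }\beta H\le X_h^2\le9H.\tag{13}$$

We claim that $X_h^2\ge\beta H$ for all $h$, with probability $1-o(1)$. Let $h_0$ be the first depth with $X_{h_0}\le3\sqrt H$. If there is none, the claim holds. Outside an event of probability $2He^{-\sqrt H}$, all $Y_h$ are at most $\sqrt H$. Then $X_{h_0}\ge\min\{X_0,2\sqrt H\}$, so $X_{h_0}^2\ge(1+3\beta)\zeta H$.

Apply Lemma 6 from $h_0$. If the claim holds at all depths before $h$, then (13) gives

$$X_h^2\ge(1+3\beta)\zeta H-(1+\beta)\zeta H-H^{4/5}>\beta H.$$

The claim follows by induction.

The total regret of an episode is at most one, so Lemma 1 gives

$$\overline{\mathcal L}_n\le o(1)+\sum_{h<H}\mathbb E\big[\Delta(\xi_h,a_h);\,X_h^2\ge\beta H\big].$$

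Given $(\xi_h,N_h)$, the expected immediate regret is $\Delta\,\mathbb E(1-U)$. If $\mu\le36(\log L)/L$, then $\Delta=\mu/(4H)=o(1/H)$. Otherwise, Lemma 3 bounds it by $O(L^{-3})=o(1/H)$. The sum is therefore $o(1)$. □

### F.3 The Lower Bound

Now $X_0^2\le(1-3\beta)\zeta H$, so every $N_h$ is at most $e^{2\sqrt H}$.

**Large noise.** Suppose that $s\ge e^{-\sqrt{\log H}}$, and use the Tally tree. Every prefix has $\Delta=1/H$, so $g\le1/H$. By Lemmas 1 and 5, each level contributes at least $(\frac12-o(1))/H$ to $\overline{\mathcal L}_n$.

**Small noise.** Suppose that $s<e^{-\sqrt{\log H}}$, and use the Tie tree. Then $g=0$ at every depth $h\le H-2$. Since $L\le2\sqrt H$, the product of $s$ with any fixed power of $\log L$ tends to zero.

Choose a constant $L_1$, depending only on $\beta$, such that for large $H$ Proposition 2 gives $2Ld_h\ge(1-\beta)\zeta$ whenever $L\ge L_1$. If $s^2N_h<e^{L_1}$ and $N_h\ge2$, then (10) gives $d_h\ge c$ for a constant $c=c(\beta)>0$. This includes the case $s=0$. Because $L\le X_h$,

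$$d_h\ge\min\Big\{c,\ \frac{(1-\beta)\zeta}{2X_h}\Big\}\qquad\text{whenever }N_h\ge2,\ h\le H-2.\tag{14}$$

Put $X_*=\zeta/(2c)$ and $h_1=\lfloor(1-\beta)H\rfloor$. If $X_{h_1}\ge X_*$, then $2X_kd_k\ge(1-\beta)\zeta$ for every $k<h_1$. On the event of Lemma 6, this would imply

$$X_{h_1}^2\le\big[(1-3\beta)-(1-\beta)^2\big]\zeta H+o(H)<0.$$

Hence $X_{h_1}<X_*$ with probability $1-o(1)$.

Condition on this event. The remaining decrements sum to at most $X_*$. By (14), each has conditional mean at least $(1-\beta)c$ while $N_h\ge2$. Therefore

$$\mathbb P(N_{H-1}\ge2\mid X_{h_1}<X_*)\le\frac{X_*}{(1-\beta)c\,(H-1-h_1)}=o(1).$$

When $N_{H-1}=1$, the last action is uniform and fails with probability $1/2$. Thus $\overline{\mathcal L}_n\ge\frac12-o(1)$. □

## G POLYNOMIAL TIME WITH A SHIFT THAT SWITCHES OFF

Use the parameters of Theorem 2. For a large absolute constant $C_1$, chosen before $C$, put

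$$m=\Big\lceil\frac{C_1K^4}{\eta^2\kappa^3}\log\frac K{\eta\kappa}\Big\rceil.$$

**Lemma 7 (Commitment).** *At any prefix, with probability at least $1-2\kappa$, some optimal action reaches probability $1-\kappa$ within $m$ visits and stays at or above it forever.*

*Proof.* The case of one action is trivial. Let $\mathcal O$ be the set of optimal actions, and let $\bar\Delta=\sum_a\pi_a\Delta_a$. Equation (1) gives

$$\sum_a\theta_a=0,\qquad|\delta\theta_a|\le\eta,\qquad\mathbb E_t\delta\theta_a=\eta\pi_a(\bar\Delta-\Delta_a),\qquad\mathbb E_t(\delta\theta_a)^2\le\eta^2\pi_a.\tag{15}$$

Let $\tau$ be the first time that an optimal action has probability at least $1-\kappa$.

**Commitment persists.** If $o\in\mathcal O$ has $\pi_o\ge1-\kappa$, then $b=0$. Drawing an action $a'$ changes $\theta_o-\theta_a$ by

$$\eta\Delta_{a'}\big(\pi_o-\pi_a+\mathbf 1\{a=a'\}\big)\ge0.$$

So $\pi_o$ never decreases.

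**Suboptimal actions do not take over.** For $a\notin\mathcal O$, let $u_a=\theta_a-\max_{o\in\mathcal O}\theta_o$. Let $\tau'$ be the first time that some $u_a$ exceeds $\Delta_0/2$, and put $\nu=\Delta_0/(8\eta)$. With $o$ the current maximizer, $\delta u_a\le J:=\delta\theta_a-\delta\theta_o$ and $|\nu J|\le1/4$.

If $0\le u_a\le\Delta_0/2$, then $0\le\pi_a-\pi_o\le u_a\pi_a$. By (15),

$$\mathbb E_tJ\le-\eta\pi_a\Delta_0/2,\qquad\mathbb E_tJ^2\le4\eta^2\pi_a,$$

and hence $\mathbb E_te^{\nu J}\le1$. If $u_a<0$, then $e^{\nu u_a}$ increases by at most one. Optional stopping, Markov's inequality, and a union bound give

$$\mathbb P(\tau'\le m)\le K(m+1)e^{-\Delta_0^2/(16\eta)}=K(m+1)e^{-C\Lambda/16}\le\kappa.$$

The last inequality holds for large $C$, since $\log(K(m+1)/\kappa)=O(\Lambda+\log C)$.

**Noise forces a choice.** Before $\tau\wedge\tau'$, every action has probability at most twice that of the most likely optimal action. Thus $\pi(\mathcal O)\ge1/(2K)$, each suboptimal action has probability at most $2/3$, and $b=1$. Consider

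$$\Psi=\log\sum_ae^{\theta_a}+4K\sum_{o\in\mathcal O}\theta_o.$$

The second term has drift $4K\eta\,\pi(\mathcal O)\bar\Delta\ge2\eta\bar\Delta$. By Taylor's formula, the first term increases by at least $\langle\pi,\delta\theta\rangle+c\operatorname{Var}_\pi(\delta\theta)$, for an absolute $c>0$. Equation (15) gives $\mathbb E_t\langle\pi,\delta\theta\rangle\ge-\eta\bar\Delta$. Therefore

$$\mathbb E_t\delta\Psi\ge\eta\bar\Delta+c\,\mathbb E_t\operatorname{Var}_\pi(\delta\theta).$$

The second most likely action $a$ has $\kappa/K\le\pi_a\le1/2$. If it is suboptimal, then $\bar\Delta\ge\Delta_0\kappa/K$. If it is optimal, drawing it makes $\delta\theta_a$ exceed every other coordinate by at least $\eta/2$, so $\operatorname{Var}_\pi(\delta\theta)\ge\eta^2\pi_a/8$ on that draw. In both cases, for an absolute $c'>0$,

$$\mathbb E_t\delta\Psi\ge c'(\eta\kappa/K)^2.\tag{16}$$

It remains to bound $\Psi$ from above. The logits sum to zero, so $\pi_a\le e^{\theta_a}$, and (15) gives $\mathbb E_t\delta e^{-\theta_a}\le1$. At the time $\tau\wedge\tau'\wedge m$, Jensen's inequality then gives

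$$\mathbb E\big[-\min_a\theta_a\big]\le\log\big(K(m+1)\big).$$

The positive logits sum to at most $-K\min_a\theta_a$. Hence $\mathbb E[\Psi-\Psi_0]\le5K^2\log(K(m+1))$ at that time. Combining this with (16),

$$\mathbb P(\tau\wedge\tau'>m)\le\frac{5K^4\log(K(m+1))}{c'm\eta^2\kappa^2}\le\kappa$$

for large $C_1$. Thus $\mathbb P(\tau>m)\le2\kappa$. □

*Proof of Theorem 2.* Use the independent sequences of Section D.1. Let $o(\xi)$ be the optimal action to which $\xi$ commits within $m$ visits, or a fixed optimal action if it does not commit. By Lemma 7, the expected number of its first $n$ entries that differ from $o(\xi)$ is at most $m+3\kappa n$.

Following $o$ from the root defines a random optimal trajectory. Whether this trajectory passes through $\xi$ depends only on the sequences of strict ancestors of $\xi$. So, in expectation, at most $m+3\kappa n$ of the first $n$ episodes leave it at each depth. All other episodes have zero regret, and

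$$\overline{\mathcal L}_n\le H\Big(\frac mn+3\kappa\Big)\le\epsilon\qquad\text{for all }n\ge2Hm/\epsilon.$$

Substituting $m$, $\eta$, and $\kappa$ proves the theorem. □

**Remark 1 (Arbitrary gaps).** Lemma 7 uses only that the feedback gaps at a prefix are fixed, include a zero, and otherwise lie in $[\Delta_0,1]$. On an arbitrary tree, replace immediate regrets below $\epsilon/H$ by zero in (1). The committed trajectory is then $\epsilon$-optimal, and the same proof gives $T(2\epsilon)=O\big(K^4H^8\epsilon^{-8}\log^3(KH/\epsilon)\big)$. Unlike the shift, this rounding changes the expected update.
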